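\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{\Large\bf A short proof of the stability criterion\\ for the two-station cascade system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-station cascade system, station 2 takes over a waiting customer from station 1 whenever station 2 is empty and queue 1 exceeds a threshold. Its own customers keep preemptive priority. Miyazawa and Morozov found necessary and sufficient conditions for positive Harris recurrence of this system. They assume independent i.i.d.\ sequences of interarrival and service times with finite means, the interarrival times being unbounded and spread out. We give a shorter and more elementary proof under the same assumptions. Both directions rest on flow balance and on one lemma about emptying the system, which is proved in full. The theory of $T$-processes, the Doeblin decomposition and the ratio limit theorem are not needed. With the ergodic theorem added, the argument also gives their extension to $k$ stations.
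\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider two single-server stations, each fed by its own renewal stream. When queue 1 is longer than a threshold $c_1\ge1$ and station 2 has nothing to do, a waiting customer is handed over from station 1 to station 2. There it is served only in the absence of the customers of station 2. The question is when this \emph{cascade system} is stable, meaning that its Markov description is positive Harris recurrent.

Write $\lambda_i$ and $\mu_i$ for the arrival and service rates at station $i$, put $\rho_i=\lambda_i/\mu_i$, and let $\mu_{1|2}$ be the service rate of a transferred customer. Station 2 can spare a fraction $1-\rho_2$ of its time, so the natural conditions are
\[
\rho_2<1,\qquad \lambda_1<\mu_1+\mu_{1|2}(1-\rho_2).
\]
Morozov and Steyaert \cite{MS} obtained sufficiency by a regenerative method when station 1 has Poisson arrivals. Delgado and Morozov \cite{DM} used fluid models, leaving a gap between their necessary and their sufficient conditions. Miyazawa and Morozov \cite{MM} obtained the full criterion for unbounded and spread-out interarrival times, and extended it to $k$ stations. Kim and Kim \cite{KK} built on that theorem and disproved a conjectured explicit condition for more than two stations. Our account of \cite{DM,KK,MS} follows \cite{MM}, whose proof of the full criterion is the only one we know.

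That proof treats the system as an irreducible $T$-process, a property for which it refers to an analogous result of Meyn and Down \cite{MD}. It excludes transience by the Doeblin decomposition, and null recurrence by the ratio limit theorem and the finiteness of the invariant measure on compact sets. The required estimate for queue 1 is obtained by contradiction, along an almost surely convergent subsequence.

The contribution of this note is a proof without these tools. We bound the long-run fraction of time spent in \emph{every} Borel set from below by a fixed measure, uniformly in the initial state. Such a bound gives Harris recurrence by L\'evy's zero-one law and positivity by Fatou's lemma. It is reached from the inequality $Q_1(t)\ge0$ for the length of queue 1 in four short steps. Beyond textbook probability, the two-station proof quotes two classical facts, both also used in \cite{MM}: a Harris recurrent process has an invariant measure, and a $GI/G/1$ queue with load below one has limiting time averages.

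Several ideas are borrowed. From \cite{MM} we keep the use of flow balance, in both directions, and the aim of finding a bounded set that is occupied for a positive fraction of time. Emptying a network during long interarrival times is a standard device; see \cite{MD,Dai}. Our recurrence test is a time-averaged relative of the lower bound conditions of Doeblin and of Lasota and Yorke \cite{LY}. Other tests based on expected occupation measures appear in \cite{HL}, and we claim no novelty for the test itself.

Section~\ref{sec:markov} states the test, and Section~\ref{sec:model} gives the model and the theorem. The theorem is proved in Section~\ref{sec:proof} and extended to $k$ stations in Section~\ref{sec:k}. Section~\ref{sec:end} contains closing remarks. The test and the emptying lemma are proved in the appendix.

\section{Markov process and a test for Harris recurrence}
\label{sec:markov}

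Let $X(\cdot)$ be a Borel right Markov process on a locally compact separable metric space $S$. The piecewise deterministic processes considered below are of this kind \cite{Davis}. We write $\PP_x$ for its law when $X(0)=x$, and $\{\mathcal F_t\}$ for its filtration. All sets are Borel, and $\eta_G=\int_0^\infty 1(X(u)\in G)\,du$.

\begin{definition}
\label{dfn:harris}
$X(\cdot)$ is \emph{Harris recurrent} if, for some non-zero $\sigma$-finite measure $\varphi$, we have $\PP_x(\eta_G=\infty)=1$ whenever $x\in S$ and $\varphi(G)>0$. Such a process has a non-zero $\sigma$-finite invariant measure, unique up to a constant factor (see \cite{AKR,MT}). If this measure is finite, $X(\cdot)$ is \emph{positive Harris recurrent}.
\end{definition}

For $G\subset S$, define
\[
d(G)=\inf_{x\in S}\ \liminf_{t\to\infty}\frac1t\int_0^t\PP_x(X(u)\in G)\,du .
\]
Two rules carry a lower bound on $d$ from one set to another.

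\begin{lemma}
\label{lem:rules}
Let $C,G\subset S$ and $\varepsilon\ge0$.
\begin{itemize}
\item[(i)] If $\limsup_{t\to\infty}\frac1t\int_0^t1(X(u)\in C\setminus G)\,du\le\varepsilon$ holds $\PP_x$-a.s.\ for every $x$, then $d(G)\ge d(C)-\varepsilon$.
\item[(ii)] If there is a $T>0$ such that $\PP_y(X(T)\in G)\ge\varepsilon$ for all $y\in C$, then $d(G)\ge\varepsilon\,d(C)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), use $1_G\ge1_C-1_{C\setminus G}$ and Fatou's lemma. For (ii), average the inequality $\PP_x(X(u+T)\in G)\ge\varepsilon\,\PP_x(X(u)\in C)$ over $u$.
\end{proof}

\begin{proposition}
\label{pro:test}
If a non-zero measure $\varphi$ satisfies $d(G)\ge\varphi(G)$ for all $G\subset S$, then $X(\cdot)$ is positive Harris recurrent.
\end{proposition}

The short proof is in Appendix~\ref{app:test}.

\section{The cascade system with two stations}
\label{sec:model}

For $i=1,2$, class-$i$ customers arrive from outside at station $i$, which has unlimited waiting room and serves them in order of arrival. Let $Q_v(t)$ count the class-$v$ customers present at time $t$, including any in service. Whenever $Q_1>c_1$ and station 2 is empty, a class-1 customer not in service moves there at once and becomes a class-$1|2$ customer. Thus $Q_{1|2}\le1$. Class 2 has preemptive-resume priority over class $1|2$. Every customer leaves after one completed service.

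The system has five \emph{clocks} $R_w(t)$. They are the remaining interarrival times, $w=(e,i)$ for $i=1,2$, and the remaining service times, $w=(s,v)$ for $v=1,2,1|2$. A service clock is zero when its class is absent. A positive clock \emph{runs}, that is, decreases at unit rate, with one exception: $R_{s,1|2}$ is frozen while $Q_2>0$.

Put $\tau_w(0)=R_w(0)$, and let $\tau_w(1),\tau_w(2),\dots$ be the values to which clock $w$ is subsequently set. These form five independent i.i.d.\ sequences, independent of the initial state, with generic elements $\tau_{e,i}>0$ and $\tau_{s,v}\ge0$. The rates
\[
\lambda_i=1/\EE(\tau_{e,i}),\qquad \mu_v=1/\EE(\tau_{s,v})
\]
lie in $(0,\infty)$. Simultaneous events are handled in a fixed order.

Let $X(t)$ consist of the three queue lengths and the five clocks, taken right-continuous. Its state space $S\subset\mathbb Z_+^2\times\{0,1\}\times\mathbb R_+^5$ is the set of configurations in which no arrival, completion or transfer is due. A configuration in which an event is due jumps into $S$ at time $0$, so allowing it as a starting point would change nothing. For $x\in S$, we write $q_v$ for the queue lengths and $|x|$ for the largest coordinate. Let $S_0$ be the set of states with no customers.

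The class-2 coordinates $X_2=(Q_2,R_{e,2},R_{s,2})$ form a $GI/G/1$ queue. Its path depends only on its initial value $x_2$ and on the two class-2 sequences.

We use the regularity conditions of \cite[Assumption 3.1]{MM}.

\begin{assumption}
\label{ass:spread}
For each station $i$, the interarrival time is
\begin{itemize}
\item[(a)] unbounded: $\PP(\tau_{e,i}>t)>0$ for every $t$;
\item[(b)] spread out: for some $j_i\ge1$, the law of $\tau_{e,i}(1)+\dots+\tau_{e,i}(j_i)$ dominates a measure $p_i(u)\,du$ with $p_i\ge0$ and $\int_0^\infty p_i(u)\,du>0$.
\end{itemize}
\end{assumption}

Under these conditions the system can empty and forget a bounded initial state within a fixed time.

\begin{lemma}
\label{lem:empty}
Under Assumption~\ref{ass:spread}, for every integer $K\ge1$ there are $T>0$ and a non-zero measure $\varphi$, concentrated on $S_0$, such that
\[
\PP_x(X(T)\in G)\ge\varphi(G)\qquad\text{whenever } |x|\le K,\ G\subset S .
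\]
\end{lemma}

This is proved in Appendix~\ref{app:empty}, and needs no condition on the rates. We can now state the main theorem.

\begin{theorem}[Miyazawa and Morozov {\cite[Theorem 3.1]{MM}}]
\label{thr:main}
Let Assumption~\ref{ass:spread} hold. Then $X(\cdot)$ is positive Harris recurrent if and only if
\begin{equation}
\label{eq:cond}
\rho_2<1\qquad\text{and}\qquad \Delta\equiv\mu_1+\mu_{1|2}(1-\rho_2)-\lambda_1>0 .
\end{equation}
\end{theorem}

\section{System dynamics and proof of Theorem~\ref{thr:main}}
\label{sec:proof}

\subsection{Dynamics and auxiliary facts}

Let $B_v(t)$ be the time in $[0,t]$ during which class $v$ is being served.

\begin{lemma}
\label{lem:balance}
For every initial distribution, almost surely as $t\to\infty$,
\begin{align}
\label{eq:bal1}
Q_1(t)&=\lambda_1t-\mu_1B_1(t)-\mu_{1|2}B_{1|2}(t)+o(t),\\
\label{eq:bal2}
Q_2(t)&=\lambda_2t-\mu_2B_2(t)+o(t).
\end{align}
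\end{lemma}

\begin{proof}
The number $D_v(t)$ of class-$v$ service completions in $(0,t]$ satisfies
\[
\sum_{n=1}^{D_v(t)-1}\tau_{s,v}(n)\le B_v(t)\le\sum_{n=0}^{D_v(t)+1}\tau_{s,v}(n).
\]
So either $D_v$ and $B_v$ both stay bounded, or $D_v(t)/B_v(t)\to\mu_v$ by the strong law of large numbers. As $B_v(t)\le t$, in both cases $D_v(t)=\mu_vB_v(t)+o(t)$. The number of class-$i$ arrivals in $(0,t]$ is $\lambda_it+o(t)$. Subtract completions from arrivals, and recall that $Q_{1|2}\le1$.
\end{proof}

We also need a classical property of the $GI/G/1$ queue \cite[Chapters VI and X]{Asm}. If $\rho_2<1$, there is a probability measure $\nu_2$ such that, for every initial state and every Borel set $G$,
\begin{equation}
\label{eq:gg1}
\lim_{t\to\infty}\frac1t\int_0^t1(X_2(u)\in G)\,du=\nu_2(G)\qquad\text{a.s.}
\end{equation}
This is the strong law applied to the i.i.d.\ busy cycles. Indeed, the random walk with steps $\tau_{s,2}(n)-\tau_{e,2}(n)$ has negative drift. Hence the first cycle starts at a finite time, and the number of customers in a cycle has finite mean. By Wald's identity, so has the length of a cycle.

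\subsection{The proof of Theorem~\ref{thr:main}}

\noindent\textbf{Sufficiency.} Assume \eqref{eq:cond}. We show in turn that $d$ is positive on four sets, the last of which is bounded.

\medskip\noindent
\emph{Step 1: $C_1=\{q_1\le c_1\}$.}
Let $H(t)$ be the time spent in $C_1$ during $[0,t]$. Outside $C_1$ both servers work, so
\[
B_1(t)\ge t-H(t),\qquad B_{1|2}(t)\ge t-H(t)-B_2(t).
\]
Moreover $B_2(t)\le\rho_2t+o(t)$, by \eqref{eq:bal2} and $Q_2(t)\ge0$. Substituting in \eqref{eq:bal1} gives
\[
0\le Q_1(t)\le-\Delta t+(\mu_1+\mu_{1|2})H(t)+o(t).
\]
By Fatou's lemma, $d(C_1)\ge\Delta/(\mu_1+\mu_{1|2})>0$.

\medskip\noindent
\emph{Step 2: $C_2=C_1\cap\{|x_2|\le K\}$.}
Choose the integer $K\ge1$ so that $\nu_2(|x_2|>K)<d(C_1)$. Then $d(C_2)>0$ by \eqref{eq:gg1} and Lemma~\ref{lem:rules}(i).

\medskip\noindent
\emph{Step 3: $C_3=\{q_1\le c_1+1,\ q_2=0\}$.}
Take $T$ and $\varphi$ from Lemma~\ref{lem:empty} for this $K$. Each $x\in C_2$ has the same class-2 coordinates as some state $x'$ with $|x'|\le K$, so
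\[
\PP_x(Q_2(T)=0)=\PP_{x'}(Q_2(T)=0)\ge\varphi(S_0).
\]
The event $\{\tau_{e,1}(1)>T\}$ is independent of $X_2(\cdot)$, and on it at most one class-1 customer arrives by time $T$. Hence $\PP_x(X(T)\in C_3)\ge\varphi(S_0)\,\PP(\tau_{e,1}>T)>0$ for all $x\in C_2$. Lemma~\ref{lem:rules}(ii) gives $d(C_3)>0$.

\medskip\noindent
\emph{Step 4: $C_4=C_3\cap\{|x|\le M\}$, for a large integer $M\ge c_1+1$.}
No clock is frozen in $C_3$. So in $C_3\setminus C_4$ some clock is running and exceeds $M$. The time in $[0,t]$ during which clock $w$ does so is at most
\[
\sum_{n=0}^{N_w(t)+1}(\tau_w(n)-M)^+,\qquad N_w(t)=\max\Big\{n\ge0:\sum_{\ell=1}^n\tau_w(\ell)\le t\Big\}.
\]
The strong law and Lemma~\ref{lem:rules}(i) give
\[
d(C_4)\ge d(C_3)-\sum_w\frac{\EE[(\tau_w-M)^+]}{\EE(\tau_w)},
\]
which is positive for large $M$.

\medskip
Now let $\varphi'$ be the measure of Lemma~\ref{lem:empty} for the bound $M$. By Lemma~\ref{lem:rules}(ii), $d(G)\ge d(C_4)\varphi'(G)$ for every $G$. So $X(\cdot)$ is positive Harris recurrent by Proposition~\ref{pro:test}.

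\medskip\noindent
\textbf{Necessity.} Start $X(\cdot)$ from an invariant probability measure $\nu$. Choose $K$ with $\nu(|x|\le K)>0$. Lemma~\ref{lem:empty} gives
\[
\nu(S_0)\ge\nu(|x|\le K)\,\varphi(S_0)>0 .
\]
By stationarity, $Q_i(t)/t\to0$ in probability, and $B_v(t)/t\in[0,1]$ has mean $\beta_v$, the $\nu$-probability that class $v$ is being served. Divide \eqref{eq:bal1} and \eqref{eq:bal2} by $t$. Bounded convergence, applied to the terms in $B_v(t)/t$, yields
\begin{equation}
\label{eq:stat}
\lambda_1=\mu_1\beta_1+\mu_{1|2}\beta_{1|2},\qquad\rho_2=\beta_2 .
\end{equation}
Both servers are idle on $S_0$, so $\beta_1<1$ and $\beta_2+\beta_{1|2}<1$. Inserting these in \eqref{eq:stat} gives \eqref{eq:cond}. \qed

\section{The cascade system with $k$ stations}
\label{sec:k}

Now take $k\ge2$ stations. For $i<k$, station $i$ passes customers to station $i+1$ by the rule of Section~\ref{sec:model}, with threshold $c_i\ge1$. These customers form class $i|(i+1)$, are preempted by class $i+1$, and move no further. The state $X(t)$ lists all queue lengths and clocks. The interarrival and service sequences are again independent and i.i.d., with finite positive means. For an initial distribution $\xi$, the effective traffic intensities of \cite{MM} are
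\[
\rho_i^*(\xi)=\liminf_{t\to\infty}\frac1t\int_0^t\PP_\xi(Q_i(u)>0)\,du .
\]

\begin{theorem}[{\cite[Theorem 5.1]{MM}}]
Let Assumption~\ref{ass:spread} hold at all $k$ stations. Then $X(\cdot)$ is positive Harris recurrent if and only if $\rho_k<1$ and, for some $\xi$,
\begin{equation}
\label{eq:condk}
\lambda_i<\mu_i+\mu_{i|(i+1)}\big(1-\rho^*_{i+1}(\xi)\big),\qquad i=1,\dots,k-1 .
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:empty} proves Lemma~\ref{lem:empty} for every $k$. The proof of Lemma~\ref{lem:balance} gives the analogue of \eqref{eq:bal1} at each station $i<k$, and of \eqref{eq:bal2} at station $k$.

For sufficiency, use induction on $k$. Let $X_2(\cdot)$ now describe stations $2,\dots,k$, omitting class $1|2$. It is a cascade system in its own right, unaffected by station 1, and it satisfies \eqref{eq:gg1}. For $k=2$ this is the $GI/G/1$ property. For $k>2$ it follows from the induction hypothesis and the ergodic theorem \cite{AKR}, which says that \eqref{eq:gg1} holds, from every initial state, for any positive Harris recurrent process with invariant probability $\nu_2$.

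In particular, $B_2(t)/t\to\nu_2(q_2>0)$ a.s.\ from every initial state, and this limit equals $\rho_2^*(\xi)$ by bounded convergence. So Step 1 holds with $\rho_2^*(\xi)$ in place of $\rho_2$. The rest of the sufficiency proof holds as written, once ``$q_2=0$'' and ``$Q_2(T)=0$'' are read as saying that the subsystem $X_2$ has no customers.

For necessity, the argument for \eqref{eq:stat} gives $\rho_k=\beta_k$ and $\lambda_i=\mu_i\beta_i+\mu_{i|(i+1)}\beta_{i|(i+1)}$ for $i<k$. Here every $\beta_i<1$ because $\nu(S_0)>0$. Also $\beta_{i|(i+1)}\le1-\beta_{i+1}=1-\rho^*_{i+1}(\nu)$. Thus $\rho_k<1$, and \eqref{eq:condk} holds with $\xi=\nu$.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

Step 3 is there because of preemption. The clock $R_{s,1|2}$ can stay frozen at a high value, so the strong law for its service times does not by itself bound the time it spends above $M$. Passing first to $\{q_2=0\}$ lets one estimate handle all five clocks.

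The infimum over initial states in the definition of $d$ is what makes Proposition~\ref{pro:test} elementary. It costs nothing, since the bound in Step 1 does not depend on the initial state. It also avoids a difficulty in \cite[Proposition 2.2]{MM}, where positive Harris recurrence of an irreducible $T$-process is inferred from a positive time average on a compact set for \emph{one} initial state. That implication needs a further hypothesis. For example, take the chain on $\mathbb Z_+$ in which $0$ is absorbing, while $n\ge1$ jumps to $n+1$ at rate $1$ and to $0$ at rate $2^{-n}$. It is a $\delta_0$-irreducible $T$-process and, started at $0$, spends all its time in $\{0\}$. Started at $1$, it tends to infinity with probability $\prod_{n\ge1}(1+2^{-n})^{-1}>0$, so it is not Harris recurrent. The proofs above show that the two stability theorems of \cite{MM} are unaffected.

\appendix
\section*{Appendix}
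\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{pro:test}}
\label{app:test}

Let $\varphi(G)>0$. On $\{\eta_G<\infty\}$ the fraction of time spent in $G$ tends to zero. Hence $h(x)\equiv\PP_x(\eta_G=\infty)\ge d(G)\ge\varphi(G)$ for every $x$. By L\'evy's zero-one law and the Markov property, $\PP_x$-a.s.,
\[
1(\eta_G=\infty)=\lim_{n\to\infty}\PP_x(\eta_G=\infty\mid\mathcal F_n)=\lim_{n\to\infty}h(X(n))\ge\varphi(G)>0 .
\]
So $X(\cdot)$ is Harris recurrent. Its invariant measure $\nu$ is $\sigma$-finite, so we can choose $G$ with $\varphi(G)>0$ and $\nu(G)<\infty$. Invariance and Fatou's lemma give
\[
\nu(G)=\lim_{n\to\infty}\int_S\Big(\frac1n\int_0^n\PP_x(X(u)\in G)\,du\Big)\nu(dx)\ge\varphi(G)\,\nu(S).
\]
Therefore $\nu(S)<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:empty}}
\label{app:empty}

We treat $k$ stations, and so $2k-1$ classes; Theorem~\ref{thr:main} uses $k=2$. Let $|x|\le K$ and put $L=(2k-1)K$. Then $L$ bounds both the initial number of customers and the sum of the initial service clocks.

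We may assume $p_i\le1$. Then $p_i*p_i$ is continuous and not identically zero, so it is positive on an open interval. Its $n$-fold convolution is continuous and positive on an interval $n$ times as long. Hence there are $m_i$, $a_i$ and $\varepsilon>0$ such that the law of $\sum_{n=1}^{m_i}\tau_{e,i}(n)$ dominates $\varepsilon\,du$ on $[a_i-K,a_i+1]$. Put $n_0=L+\sum_i(m_i+1)$ and
\[
U_i=\sum_{n=0}^{m_i}\tau_{e,i}(n),\qquad V_i=\tau_{e,i}(m_i+1),\qquad Z=\sum_v\sum_{n=1}^{n_0}\tau_{s,v}(n).
\]
Thus $U_i$ is the time of the $(m_i+1)$-th class-$i$ arrival, and $V_i$ is the gap after it. These $2k+1$ variables are independent, and only the laws of the $U_i$ depend on $x$. Since $0\le\tau_{e,i}(0)\le K$, the law of $U_i$ dominates $\varepsilon\,du$ on $I_i=[a_i,a_i+1]$ for every such $x$.

Choose $b$ with $\PP(Z\le b)\ge1/2$, and set $a=\max_ia_i+1$ and $T=a+L+b+1$. Suppose that
\[
Z\le b,\qquad U_i\in I_i\ \text{ and }\ V_i>T\quad\text{for all }i .
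\]
Then nobody arrives in $(a,T]$, and at most $n_0$ customers are ever present in $[0,T]$. So the total work done by time $T$ is at most $L+Z<T-a$. If the system were non-empty at $T$, it would be non-empty throughout $[a,T]$. Some server would then be working at each moment of that interval, which is impossible. Hence $X(T)$ is the empty state with arrival clocks $U_i+V_i-T$. Denote this state by $e(U+V)$, where $U=(U_i)$ and $V=(V_i)$. By independence,
\[
\PP_x(X(T)\in G)\ \ge\ \frac{\varepsilon^k}{2}\int_{I_1\times\dots\times I_k}\PP\big(\min_iV_i>T,\ e(u+V)\in G\big)\,du\ \equiv\ \varphi(G).
\]
The measure $\varphi$ does not depend on $x$ and is concentrated on $S_0$. Its total mass is $\frac12\varepsilon^k\prod_i\PP(\tau_{e,i}>T)$, which is positive by Assumption~\ref{ass:spread}(a). \qed

\end{document}
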